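# A Short Proof of the Mean Estimation Theorem for Bayesian Coordinate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Coordinate Differential Privacy (BCDP) limits what a locally private report reveals about each feature when features are correlated. Aliakbarpour, Chaudhuri, Courtade, Fallah and Jordan introduced it and gave a mean estimator that meets a separate privacy target for every feature. We give a short, self-contained proof of their theorem. Privacy follows from one inequality for a product of two functions, and accuracy from one formula for a density. The argument needs no intermediate privacy notion, and its privacy bound is sharp and never weaker than the original. We also reprove their least-squares guarantee without matrix concentration, removing a logarithmic factor.

## 1 Introduction

Local differential privacy (LDP) describes the protection of an entire record by one number. A user may want more protection for a few features, but adding noise to those features alone does not provide it, since the others may predict them. Aliakbarpour et al. [1] formalize the stronger requirement as BCDP. Their main algorithmic result [1, Theorem 2] establishes privacy and accuracy for a mean estimator that queries an LDP channel on successively shorter suffixes of the record.

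Their privacy proof passes through two further notions, Bayesian DP and coordinate DP. Some coordinates are handled by converting LDP to Bayesian DP and then to BCDP [1, Propositions 1 and 3]. For the rest, one verifies coordinate DP and converts it to BCDP using upper and lower envelopes of the channel [1, Proposition 4]. A post-processing result completes the argument [1, Proposition 5]. The accuracy proof imports the moments of the channel from Duchi et al. [6]. Can the theorem instead be read directly from the mechanism?

**Our contributions:** We prove the theorem for the same mechanism, parameters and assumptions, without any of these intermediate results. One computation, the same for every coordinate, bounds the likelihood ratio for coordinate $i$ by

$$(1-q)e^{c_i}+qe^{c_d}. \tag{1}$$

Here $c_i$ is the budget of the queries that read coordinate $i$, $c_d$ is the total budget, and $q$ measures dependence. The two conversions in [1] give the bounds $e^{c_d}$ and $e^{c_i}(1-q+qe^{c_d})$, and (1) is at most both.

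We derive the privacy, mean and variance of the channel from its density. This makes the constant in the error bound explicit. Section 4 explains why that constant must grow for large budgets, and corrects a misprinted normalization of the channel.

For least-squares regression [1, Theorem 3], we replace the matrix concentration inequality of Tropp [9] by additivity of variance, and obtain a smaller bound.

**Splitting the Replies:** Fix a coordinate $i$. The likelihood of the replies is a product $ab$, where $a$ comes from the first $i$ queries and $b$ from the rest. The factor $a$ varies by at most $e^{c_i}$ over the *whole* domain. It can therefore be taken out of any expectation at that cost, whatever the correlations are. The factor $b$ does not read coordinate $i$, so total variation controls its expectation. Coordinate DP retains only how the likelihood varies along one coordinate, and loses this factorization.

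**Related Work:** The mechanism, its parameters, the inverse-variance weights and the two-copy regression estimator are from [1]. We know of no other proof of their mean estimation theorem. The standard inequality (2) below is also used in [1], where it is applied to an envelope of the whole channel. Its use for LDP channels goes back at least to [6], and the resulting factor $1+q(e^\alpha-1)$ is familiar from amplification by subsampling [5].

The closest work to our privacy argument concerns channels that each read a single coordinate. In that model, Amorino and Gloter [3, Proposition 4.1] bound the effective privacy of a coordinate in terms of its budget, the other budgets and their dependence. Jayawardana et al. [7] likewise separate direct leakage from leakage through correlation. We use the same separation for overlapping queries. BCDP belongs to the Pufferfish family [8], whose composition properties are studied in [4]. Wang et al. [10] give a different feature-specific definition based on total variation.

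The channel and its moment bounds are due to [6]. Our density formula expresses its output as a mixture of uniform laws on a sphere and a hemisphere, a description also used in [2].

**Organization:** Section 2 fixes definitions and Section 3 states the privacy inequality. Sections 4 and 5 treat mean estimation and regression. The complete proof of the mean estimation theorem is in Appendices A and B, and the regression proof is in Appendix C.

## 2 Problem Formulation

A record $x=(x_1,\dots,x_d)$ is drawn from a prior on a product of measurable spaces. We write $x_{k:d}=(x_k,\dots,x_d)$, $x_{>i}=x_{i+1:d}$, and $x_{-i}$ for the record without $x_i$. A mechanism $M$ is a Markov kernel on records, and $\mathcal L$ denotes a law under the prior.

**Definition 1 (Local DP).** $M$ is $\varepsilon$-LDP if $P\{M(x)\in R\}\le e^\varepsilon P\{M(x')\in R\}$ for all fixed $x,x'$ and all measurable $R$.

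**Definition 2 (Bayesian Coordinate DP [1]).** Call a measurable set $S$ *admissible for $i$* if $P\{x_i\in S\}>0$. Then $M$ is $\boldsymbol\delta$-BCDP under the prior if

$$P\{M(x)\in R\mid x_i\in S\}\le e^{\delta_i}P\{M(x)\in R\mid x_i\in S'\}$$

for every $i\in[d]$, all $S,S'$ admissible for $i$, and all measurable $R$.

We use $\mathsf{TV}(Q,Q')=\sup_A|Q(A)-Q'(A)|$. For bounded measurable $b$, integrating $Q\{b>t\}-Q'\{b>t\}$ over $t\in[\inf b,\sup b]$ gives

$$\mathbb E_Q b-\mathbb E_{Q'}b\le \mathsf{TV}(Q,Q')\,(\sup b-\inf b). \tag{2}$$

## 3 Properties of Nested Queries

### 3.1 Achieving BCDP via a Product Inequality

Fix finite budgets $0=c_0\le c_1\le\dots\le c_d$, put $\alpha_k=c_k-c_{k-1}$, and let $q\in[0,1]$.

**Proposition 1.** *Given $x$, let $Y^1,\dots,Y^d$ be independent, with $Y^k$ produced by an $\alpha_k$-LDP mechanism applied to $x_{k:d}$. Let $M$ be any measurable function of $Y=(Y^1,\dots,Y^d)$. Then $M$ is $c_d$-LDP. Moreover, if $S,S'$ are admissible for $i$ and*

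$$\mathsf{TV}\big(\mathcal L(x_{>i}\mid x_i\in S),\ \mathcal L(x_{>i}\mid x_i\in S')\big)\le q, \tag{3}$$

*then for every measurable $R$,*

$$P\{M(x)\in R\mid x_i\in S\}\le\big((1-q)e^{c_i}+qe^{c_d}\big)\,P\{M(x)\in R\mid x_i\in S'\}.$$

Condition (3) is automatic for $i=d$. Appendix A contains the proof.

### 3.2 Can the Inequality Be Improved?

The factor in Proposition 1 is attained for all budgets, all $q$ and all $i<d$.

**Example 1.** Let $x_i\sim\mathrm{Bern}(1/2)$ and $x_d=x_i\eta$, with an independent $\eta\sim\mathrm{Bern}(q)$. Set the other coordinates to zero, so that (3) holds. Let $Y^k$ report the bit $x_i$ if $k\le i$ and the bit $x_d$ otherwise, truthfully with probability $e^{\alpha_k}/(1+e^{\alpha_k})$. The event that all replies equal $1$ is exactly $e^{c_i}(1-q+qe^{c_d-c_i})$ times as likely given $x_i=1$ as given $x_i=0$.

## 4 Private Mean Estimation

**Problem Setup:** User $j\in[n]$ holds $x^{(j)}\in[-1,1]^d$, drawn from an unknown prior that may depend on $j$. The server wants $\bar x=\frac1n\sum_jx^{(j)}$. Users randomize independently, and each report must be $\varepsilon$-LDP and $\boldsymbol\delta$-BCDP. Here $0\le\varepsilon<\infty$, and the coordinates are ordered so that $0\le\delta_1\le\dots\le\delta_d\le\infty$.

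**Assumption 1.** For every user's prior, every $i<d$ and all $S,S'$ admissible for $i$,

$$\mathsf{TV}\big(\mathcal L(x_{-i}\mid x_i\in S),\ \mathcal L(x_{-i}\mid x_i\in S')\big)\le q.$$

Let $M_{\mathsf{LDP}}(\cdot,\alpha,r)$ be any $\alpha$-LDP channel from the Euclidean ball of radius $r$ in $\mathbb R^m$ to $\mathbb R^m$, available in each dimension $m$.

> **Mechanism 1: $M_{\mathsf{mean}}(x,\boldsymbol c)$, from [1].**
>
> 1. Put $w_k=\alpha_k^2/(d-k+1)$ and $W_i=\sum_{k\le i}w_k$.
> 2. Independently for $k\in[d]$, draw $Y^k=M_{\mathsf{LDP}}(x_{k:d},\alpha_k,\sqrt{d-k+1})$.
> 3. Output $\hat\nu$, where $\hat\nu_i=W_i^{-1}\sum_{k\le i}w_kY^k_{i-k+1}$.

In degenerate cases we set $Y^k=0$ if $\alpha_k=0$, and $\hat\nu_i=0$ if $W_i=0$.

For accuracy we use the following channel. Let $U$ be uniform on the unit sphere of $\mathbb R^m$, and let $\kappa_m=\mathbb E|U_1|$.

> **Mechanism 2: the hemisphere channel, from [6].** The input is $v\in\mathbb R^m$ with $\|v\|\le r$, and $\alpha>0$.
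>
> 1. Put $\tau=\tanh(\alpha/2)$, $B=r/(\tau\kappa_m)$ and $u=v/\|v\|$. If $v=0$, take any fixed unit vector $u$.
> 2. Draw independent signs $s,t\in\{-1,1\}$ with means $\|v\|/r$ and $\tau$.
> 3. Output $Z$ uniform on $\{z:\|z\|=B,\ st\langle z,u\rangle>0\}$.

Let $\Pi$ be the projection onto $[-1,1]^d$. With $1/0=\infty$, define

$$\rho^2=\sum_{i=1}^d\frac1{W_i}=\sum_{i=1}^d\Bigg(\sum_{k=1}^i\frac{(c_k-c_{k-1})^2}{d-k+1}\Bigg)^{-1},\qquad C=8+2\max_k\alpha_k^2 .$$

**Theorem 1** ([1, Theorem 2], with explicit constants)**.** *Let Assumption 1 hold, let $\zeta\in(0,1]$, and put $\tilde\delta_i=\min\{\delta_i,\varepsilon\}$. Define*

$$c_d=\min\Big\{\log\frac{e^{\zeta\tilde\delta_1}+q-1}{q},\ \tilde\delta_d\Big\},\qquad
c_i=\begin{cases}c_d&\text{if }c_d\le\tilde\delta_i,\\ \tilde\delta_i-\log(1-q+qe^{c_d})&\text{otherwise}\end{cases} \tag{4}$$

*for $i<d$, reading the first logarithm as $\infty$ when $q=0$. For every choice of $M_{\mathsf{LDP}}$, Mechanism 1 is $\varepsilon$-LDP and $\boldsymbol\delta$-BCDP. If $M_{\mathsf{LDP}}$ is Mechanism 2, then for all fixed records,*

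$$\mathbb E\,\Big\|\bar x-\Pi\Big(\frac1n\sum_{j=1}^nM_{\mathsf{mean}}(x^{(j)},\boldsymbol c)\Big)\Big\|^2\le\min\Big\{\frac{C\rho^2}{n},\ 4d\Big\}.$$

The proof is in Appendix B. Three remarks relate this statement to the one in [1].

*First,* the error bound in [1] is written with $\lesssim$ and no range for $\varepsilon$. Ours holds for every $\varepsilon$, with $C\le10$ when $\varepsilon\le1$. The quadratic growth of $C$ is necessary. Take $d=n=q=\zeta=1$, $\delta_1=\varepsilon>0$ and $x^{(1)}=0$. The projected output is $\pm1$, so the error is $1$, while $\rho^2=\varepsilon^{-2}$.

*Second,* the radius printed in [1, Mechanism 2] is $2B$. For example, it equals $2r/\tau$ when $m=1$, which gives mean $2v$. The proof in [1] uses unbiasedness, so $B$ is the intended radius.

*Finally,* privacy holds for any nonnegative, nondecreasing $\boldsymbol c$ with $c_d\le\varepsilon$ for which (1) is at most $e^{\delta_i}$ for each $i$. Also, Assumption 1 can be weakened to (3), which involves only the coordinates after $i$.

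## 5 Private Least-Squares Regression

Write $x^{(j)}=(z^{(j)},l^{(j)})\in[-1,1]^{d-1}\times[-1,1]$. The goal is to minimize

$$f(\theta)=\frac1{2n}\sum_j\big(\theta^\top z^{(j)}-l^{(j)}\big)^2$$

over a compact convex set $\Theta$. Let $f^*$ be the minimum and $D=\max_{\theta\in\Theta}\|\theta\|$.

In the algorithm of [1], user $j$ sends two independent outputs $\hat x^{(j,1)},\hat x^{(j,2)}$ of $M_{\mathsf{mean}}(x^{(j)},\boldsymbol c/2)$. The server returns a point $\hat\theta\in\Theta$ that minimizes, to within $1/n$,

$$\hat f(\theta)=\frac1{2n}\sum_j\big(\theta^\top\hat z^{(j,1)}-2\hat l^{(j,1)}\big)\big(\theta^\top\hat z^{(j,2)}\big).$$

This function need not be convex, and we make no claim about the cost of minimizing it.

**Theorem 2.** *Under Assumption 1, with $\boldsymbol c$ as in (4), each user's pair of reports is $\varepsilon$-LDP and $\boldsymbol\delta$-BCDP. If $M_{\mathsf{LDP}}$ is Mechanism 2, then for all fixed records,*

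$$\mathbb E f(\hat\theta)-f^*\le\min\Big\{\frac1n+\frac{10C(D^2+D)\rho^2}{\sqrt n},\ 2d(D^2+D)\Big\}.$$

The proof is in Appendix C. The bound in [1, Theorem 3] has $(\rho^2+\rho d)\log d$ in place of $\rho^2$. The optimization tolerance $1/n$ also occurs in the proof there, although the statement omits it. It is dominated by the next term whenever $D^2+D\ge n^{-1/2}$.

## Appendix A: Proof of Proposition 1

An event for $M$ is an event for $Y$, so both claims follow from inequalities $Q\le\lambda Q'$ between laws of $Y$. It suffices to check these on rectangles: they then hold on finite disjoint unions of rectangles, and on all measurable sets by the monotone class theorem.

Fix $i$ and a rectangle $R=R_1\times\dots\times R_d$. By independence, $P\{Y\in R\mid x\}=a(x)b(x)$, where

$$a(x)=\prod_{k\le i}P\{Y^k\in R_k\mid x\},\qquad b(x)=\prod_{k>i}P\{Y^k\in R_k\mid x\}.$$

Multiplying the LDP inequalities of the queries gives

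$$\sup a\le e^{c_i}\inf a,\qquad \sup b\le e^{c_d-c_i}\inf b,$$

which proves $c_d$-LDP.

Let $\mathbb E$ and $\mathbb E'$ denote expectation given $x_i\in S$ and $x_i\in S'$. Since $b$ depends only on $x_{>i}$, (2) and (3) give

$$\mathbb E b\le\mathbb E'b+q(e^{c_d-c_i}-1)\inf b\le(1-q+qe^{c_d-c_i})\,\mathbb E'b.$$

Using $a\le e^{c_i}\inf a$, and then $(\inf a)\,\mathbb E'b\le\mathbb E'[ab]$, we conclude that

$$\mathbb E[ab]\le e^{c_i}(\inf a)\,\mathbb Eb\le\big((1-q)e^{c_i}+qe^{c_d}\big)\,\mathbb E'[ab].\qquad\blacksquare$$

## Appendix B: Private Mean Estimation

### B.1 The Hemisphere Channel

**Lemma 1.** *Mechanism 2 is $\alpha$-LDP, $\mathbb EZ=v$, and $\mathbb EZ_j^2\le(8+2\alpha^2)r^2/\alpha^2$ for every $j$.*

*Proof.* Given the signs, $Z/B$ has density $1+st\operatorname{sgn}\langle y,u\rangle$ with respect to the law of $U$. Its unconditional density is therefore

$$1+\frac{\tau\|v\|}{r}\operatorname{sgn}\langle y,u\rangle. \tag{5}$$

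This lies in $[1-\tau,1+\tau]$, and $(1+\tau)/(1-\tau)=e^\alpha$, which proves privacy.

By symmetry about the axis $u$, we have $\mathbb E[U\operatorname{sgn}\langle U,u\rangle]=\kappa_mu$. Hence $\mathbb EZ=B\tau\kappa_mv/r=v$.

The second term of (5) is odd in $y$, so it does not affect second moments:

$$\mathbb EZ_j^2=B^2\,\mathbb EU_j^2=\frac{r^2}{\tau^2\,m\kappa_m^2}.$$

A standard Gaussian $G\in\mathbb R^m$ has a uniform direction independent of its length. Thus $\sqrt{2/\pi}=\mathbb E|G_1|=\kappa_m\mathbb E\|G\|\le\kappa_m\sqrt m$, and $m\kappa_m^2\ge1/2$. Finally, $\tau^{-2}=1+1/\sinh^2(\alpha/2)\le1+4/\alpha^2$. $\blacksquare$

### B.2 Proof of Theorem 1

**Proof of privacy:** Put $L=\log(1-q+qe^{c_d})$. The definition of $c_d$ gives $0\le c_d\le\tilde\delta_d\le\varepsilon$ and $0\le L\le\zeta\tilde\delta_1\le\tilde\delta_1$.

The indices with $\tilde\delta_i<c_d$ form an initial segment. On it, $c_i=\tilde\delta_i-L$ is nondecreasing and lies in $[0,c_d)$. After it, $c_i=c_d$. Thus $0\le c_1\le\dots\le c_d$, and for every $i$,

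$$(1-q)e^{c_i}+qe^{c_d}\le\min\{e^{c_d},\,e^{c_i+L}\}\le e^{\delta_i}, \tag{6}$$

where the last step is (4). Taking marginals cannot increase total variation, so Assumption 1 implies (3). Proposition 1 now gives both privacy claims.

**Proof of the error bound:** The bound $4d$ is the squared diameter of the cube. For the other bound we may assume that all $W_i>0$. By Lemma 1, each $Y^k_{i-k+1}$ with $k\le i$ and $w_k>0$ has mean $x_i$ and variance at most $C/w_k$. The queries are independent, so

$$\mathbb E\hat\nu_i=x_i,\qquad \operatorname{Var}\hat\nu_i\le\frac1{W_i^2}\sum_{k\le i}Cw_k=\frac C{W_i}. \tag{7}$$

Averaging over the $n$ users and summing over $i$ bounds the mean-squared error by $C\rho^2/n$. Since $\bar x$ lies in the cube, projection cannot increase it. $\blacksquare$

## Appendix C: Least-Squares Regression

We prove Theorem 2.

**Proof of privacy:** Group the $k$-th replies of the two runs into one reply. It depends only on $x_{k:d}$, and multiplying on rectangles as in Appendix A shows that it is $\alpha_k$-LDP. Proposition 1 and (6) apply to the grouped replies.

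**Proof of the error bound:** Put $f_0=f-f(0)$. On $\Theta$ we have $|f_0|\le\frac12D^2d+D\sqrt d\le d(D^2+D)$, which gives the second bound.

For the first, assume $\rho^2<\infty$. Halving $\boldsymbol c$ divides each $W_i$ by four and does not increase $C$. Also, $\rho^2\ge1/W_1=d/\alpha_1^2\ge d/C$. By (7), each report $\hat x$ is therefore unbiased, with $\mathbb E\|\hat x\|^2\le d+4C\rho^2\le5C\rho^2$.

The matrix

$$H=\frac1n\sum_j\Big(\hat x^{(j,1)}\hat x^{(j,2)\top}-x^{(j)}x^{(j)\top}\Big)$$

is an average of independent centered terms. Adding the variances of its entries gives

$$\mathbb E\|H\|_F^2\le\frac1{n^2}\sum_j\mathbb E\|\hat x^{(j,1)}\|^2\,\mathbb E\|\hat x^{(j,2)}\|^2\le\frac{(5C\rho^2)^2}{n}.$$

For every $\theta\in\Theta$,

$$|\hat f(\theta)-f_0(\theta)|=\tfrac12\big|(\theta,-2)^\top H\,(\theta,0)\big|\le(D^2+D)\|H\|_F.$$

Applying this at $\hat\theta$ and at a minimizer of $f$ yields $f(\hat\theta)-f^*\le1/n+2(D^2+D)\|H\|_F$. Take expectations and use $\mathbb E\|H\|_F\le5C\rho^2/\sqrt n$. $\blacksquare$
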